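# Nearly Tight Complexity Bounds for Γ-Robust Knapsack Interdiction with Unit Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for Γ-robust interdiction problems rely on interdiction cuts and on dominance among items. We study how far such methods can be improved for the simplest knapsack interdiction problem, in which the leader removes $B$ out of $n$ items and the follower selects at most $p$ of the others. Without uncertainty, this problem is solved by sorting. We show that it remains polynomially solvable for $\Gamma=1$ but is strongly NP-hard for every fixed $\Gamma\ge2$. For fixed $\Gamma\geq 2$ and polynomially bounded profits, dominance yields an algorithm with running time $2^{O(\sqrt n\log n)}$, whereas time $2^{o(\sqrt n)}$ is impossible under the Exponential Time Hypothesis (ETH). Unconditionally, ideal linear formulations need $2^{\Omega(\sqrt n)}$ inequalities in the worst case, even with auxiliary variables. If profits are encoded in binary or interdiction costs are non-uniform, the ETH also excludes time $2^{o(n)}$.

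*2020 Mathematics Subject Classification.* 90C17, 90C27, 90C60, 68Q17.

*Key words and phrases.* Bilevel optimization, Robust optimization, Knapsack interdiction, Dominance, Exponential Time Hypothesis, Extended formulations.

## 1. Introduction

In an interdiction problem, a leader removes resources so as to minimize the profit that a follower can obtain from the rest. Beck, Ljubić, and Schmidt (2023) develop branch-and-cut methods for the case in which the follower is Γ-robust in the sense of Bertsimas and Sim (2003). Their main application is knapsack interdiction. We consider its special case with unit weights.

Each item $i\in[n]:=\{1,\dots,n\}$ has a nominal profit $d_i$, a deviation $\Delta_i$, and a worst-case profit $a_i:=d_i-\Delta_i$. We write $d(Y)=\sum_{i\in Y}d_i$, and likewise for other vectors. The robust profit of $Y\subseteq[n]$ and the follower's optimal value on the set $R$ of non-interdicted items are

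$$f(Y)=d(Y)-\max_{S\subseteq Y,\ |S|\le\Gamma}\Delta(S),\qquad \Phi(R)=\max_{Y\subseteq R,\ |Y|\le p}f(Y).$$

Given interdiction costs $v$ and a budget $B$, the leader solves

$$\min_{R\subseteq[n]}\ \Phi(R)\quad\text{s.t.}\quad v([n]\setminus R)\le B.\tag{1}$$

**Assumption 1.** *All data are non-negative integers with $\Gamma\le n$, $1\le p\le n$, and $\Delta_i\le d_i\le U$ for all $i\in[n]$, where $U\ge2$.*

**Assumption 2.** *Except in Section 4.2, all interdiction costs are equal to $1$.*

We say that item $i$ *dominates* item $j$ if $d_i\ge d_j$ and $a_i\ge a_j$. These are the profit conditions in Theorem 3 of Beck, Ljubić, and Schmidt (2023), which allows the leader to interdict $i$ before $j$. The resulting dominance inequalities extend those of Fischetti et al. (2019) and lead to large computational gains. If deviations are proportional to profits, as in the experiments of Beck, Ljubić, and Schmidt, any two items are comparable and Problem (1) is solved by sorting. Sorting also suffices if $\Gamma=0$ or $\Gamma\ge p$, because $f$ is then additive. Hence, any difficulty of Problem (1) is caused by robustness alone.

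General knapsack interdiction is already $\Sigma_2^p$-hard without uncertainty (Caprara et al. 2014), so its hardness does not isolate this effect. Beck, Ljubić, and Schmidt (2025) solve a linear number of deterministic interdiction problems to obtain a heuristic with ex-post optimality conditions. Ketkov and Prokopyev (2024) classify deterministic interdiction problems with partition matroids. Henke (2025) proves NP-hardness of a robust bilevel selection problem in which the players have different objectives and the leader faces a list of scenarios. Two-stage selection with budgeted uncertainty is studied by Goerigk et al. (2026). These models differ from Problem (1), for which we are not aware of an earlier hardness result or subexponential algorithm.

Table 1 summarizes our results. Its lower bounds assume the Exponential Time Hypothesis (ETH), and polynomial factors in the input size are suppressed. The column $\Gamma=0$ is standard.

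| Setting | $\Gamma=0$ | $\Gamma=1$ | Fixed $\Gamma\ge2$ |
|---|---|---|---|
| Unit costs, polynomially bounded profits | polynomial | polynomial | $2^{O(\sqrt n\log n)}$, not $2^{o(\sqrt n)}$ |
| Unit costs, profits in binary | polynomial | polynomial | not $2^{o(n)}$ |
| Polynomially bounded costs and profits | polynomial | not $2^{o(n)}$ | not $2^{o(n)}$ |

*Table 1. The time needed to solve Problem (1).*

In the first row, dominance reduces the exponent of complete enumeration from $n$ to about $\sqrt n$. Under the ETH, no further rule can reduce it by more than a logarithmic factor. For unit costs and fixed $\Gamma\ge2$, we also show that $n^{O(p)}$ is the optimal running time in terms of $p$ under the ETH. Finally, no strengthening of the cuts yields an ideal formulation of polynomial size, and this needs no complexity assumption.

Section 2 contains the lower bounds for unit costs and small profits, and Section 3 contains the algorithms. Section 4 treats the last two rows of Table 1, and Section 5 lists open questions.

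## 2. Lower Bounds

Whenever $1\le\Gamma<p$, we set $\Lambda:=p-\Gamma$. We start with two elementary facts. Proofs that do not follow their statements are given in Appendix A.

**Lemma 1.**

(a) *The value $f(Y)$ does not decrease if an item is added to $Y$ or is replaced by an item outside $Y$ that dominates it. In particular, $\Phi$ is monotone and, for $|R|\ge p$, is attained by a set of exactly $p$ items.*

(b) *Let $1\le\Gamma<p=|Y|$ and list $Y$ by non-decreasing deviation. Then $f(Y)$ is the nominal profit of the first $\Lambda$ items plus the worst-case profit of the last $\Gamma$ items.*

We use the following known consequences of the ETH; see Impagliazzo et al. (2001), Cygan et al. (2015, Chapter 14), and Jansen et al. (2016).

- 3-Coloring on $q$ vertices cannot be solved in time $2^{o(q)}$.
- The existence of a $q$-clique in an $m$-vertex graph cannot be decided in time $g(q)m^{o(q)}$ for any computable function $g$.
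- Subset Sum with $k$ numbers cannot be solved in time $2^{o(k)}$ times a polynomial in the input size.
- Exact Cover with sets of total size $\mu$ cannot be solved in time $2^{o(\mu)}$.

### 2.1. Window Systems

**Definition 1.** A *$(\Lambda,\Gamma)$-window system* has positions $t\in[N]$, each with a finite non-empty set $O_t\subset\mathbb Z^2$ of *options*. Some indices $t\in\{\Lambda+1,\dots,N-\Gamma+1\}$ are *active* and have a right-hand side $b_t\in\mathbb Z$. A *solution* is a choice of $(\alpha_t,\beta_t)\in O_t$ for all $t\in[N]$ such that

$$\sum_{l=t-\Lambda}^{t-1}\alpha_l+\sum_{l=t}^{t+\Gamma-1}\beta_l\le b_t\qquad\text{for all active }t.\tag{2}$$

A position is *trivial* if $O_t=\{(0,0)\}$. The first and the last $\Lambda+\Gamma$ positions are required to be trivial.

In our constructions, positions are indexed by arbitrary integers and unspecified positions are trivial. Restricting to a sufficiently long interval and renumbering gives the form above.

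A $(\Lambda,2)$-system can be turned into an equivalent $((\Gamma-1)\Lambda,\Gamma)$-system for every $\Gamma\ge2$. To this end, we move position $t$ and constraint $t$ to index $(\Gamma-1)t$ and leave all other indices trivial and inactive. Each constraint then contains the same non-trivial terms as before. We call this operation *stretching*.

The next lemma shows that a single cardinality constraint can force the leader to keep exactly one option per position.

**Lemma 2.** *Fix a rational $\varepsilon\in(0,1]$. Consider a $(\Lambda,\Gamma)$-window system with $\Lambda,\Gamma\ge1$ whose numbers have absolute value at most $V\ge1$. In polynomial time, one can construct an integer $T$ and an instance of Problem (1) with one item per option, $p=\Lambda+\Gamma$, and $B=n-N$ such that the following holds.*

(a) *A set $R$ with $|R|\ge N$ satisfies $\Phi(R)\le T$ if and only if it consists of the options of a solution. If this solution satisfies an active constraint with equality, then $\Phi(R)=T$.*

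(b) *All profits are polynomially bounded in $N$ and $V$, and $\Delta_i\le\varepsilon d_i$ holds for all $i$.*

(c) *An item dominates another one only if both belong to the same position and its option is componentwise at least as large.*

*Proof.* For inactive $t$, we set $b_t=pV$, which makes (2) redundant. We define offsets by $o_1=\dots=o_{p-1}=0$ and

$$o_t+\dots+o_{t+\Gamma-1}=-b_t,\qquad t=\Lambda+1,\dots,N-\Gamma+1.$$

Since $o_p=-b_{\Lambda+1}$ and $o_{t+\Gamma}=o_t+b_t-b_{t+1}$, we have $|o_t|\le2pVN$. Let $E=3pVN$, $H=pE+1$, and $D=\lceil2pHN/\varepsilon\rceil$. The item for $(\alpha,\beta)\in O_t$ has

$$d=D+\Gamma Ht+\alpha,\qquad a=D-\Lambda Ht+\beta+o_t.$$

Both $|\alpha|$ and $|\beta+o_t|$ are at most $E<H/2$. Thus, $d\ge D$ and $0<d-a\le2pHN$, which proves (b). From one position to a later one, $d$ and $\Delta$ strictly increase and $a$ strictly decreases. This proves (c).

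Let $c_l=\Gamma$ for $l\le\Lambda$ and $c_l=-\Lambda$ for $\Lambda<l\le p$. The partial sums $C_l=c_1+\dots+c_l$ are positive for $1\le l<p$, and $C_p=0$. We set $T=pD+H\sum_{l=1}^p c_l\,l$. By Lemma 1(b), a set $Y$ of $p$ items with positions $t_1\le\dots\le t_p$ satisfies

$$\Bigl|f(Y)-pD-H\sum_{l=1}^pc_lt_l\Bigr|\le pE<H.\tag{3}$$

Suppose that $|R|=N$ and $\Phi(R)\le T$. Let $g_1\le\dots\le g_N$ be the positions of its items and let $e_l=g_l-l$. Applying (3) to $p$ consecutive items and using integrality gives

$$Z_i:=\sum_{l=1}^pc_le_{i+l}\le0,\qquad i=0,\dots,N-p.$$

For $Q_i:=\sum_{l=1}^{p-1}C_le_{i+l}$, we have $Z_i=Q_i-Q_{i+1}$. The first $p$ positions have one item each, so that $e_l\ge0$ for $l\le p$. Likewise, $e_l\le0$ for $l>N-p$. Consequently,

$$0\le Q_0\le Q_1\le\dots\le Q_{N-p+1}\le0.$$

Hence, $e_1=\dots=e_{p-1}=0$ and all $Z_i$ vanish. Since $c_p\ne0$, induction gives $e_l=0$ for all $l$. Thus, $R$ contains exactly one item per position. A set with more than $N$ items has an $N$-element subset without this property, so its value exceeds $T$.

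Finally, let $R$ contain one item per position. Let $Y\subseteq R$ have $p$ items and let $t$ be the position of its $(\Lambda+1)$th item. Since $d$ increases and $a$ decreases along $R$, replacing $Y$ with the items at positions $t-\Lambda,\dots,t+\Gamma-1$ does not decrease $f$. The robust profit of these items is

$$T+\sum_{l=t-\Lambda}^{t-1}\alpha_l+\sum_{l=t}^{t+\Gamma-1}\beta_l-b_t.$$

Thus, $\Phi(R)$ is the maximum of these values over $t$, which proves (a). □

### 2.2. Hardness for Two Deviations

We reduce from Grid Tiling (Marx 2007). Given non-empty sets $S_{ij}\subseteq[m]^2$ for $i,j\in[q]$, the task is to find $u,w\in[m]^q$ with $(u_i,w_j)\in S_{ij}$ for all $i,j$. We call such a pair a *tiling*.

**Lemma 3.** *For every Grid Tiling instance, one can construct a $(6q+2,2)$-window system in polynomial time. It has $O(q^2)$ positions, $O(q^2m^4)$ options, and numbers that are polynomially bounded in $q$ and $m$. Moreover, the following holds.*

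(a) *For each $(i,j)$, there is a position whose options are marked with elements of $S_{ij}$. The families of marks chosen by solutions are exactly the families $(u_i,w_j)_{i,j}$ given by tilings.*

(b) *Every solution satisfies an active constraint with equality.*

(c) *Distinct options of a position are componentwise incomparable.*

*Proof.* Let $K=q+1$ and $\Lambda=6K-4$. *Cell* $(i,j)$ consists of the positions $P_{ij}+1,\dots,P_{ij}+6$, where

$$P_{ij}=6\bigl((i+j)K-j\bigr).$$

The cells are disjoint. Those with $i+j=\rho$ lie in the interval $[6(\rho-1)K+7,\,6\rho K]$, and the positions $6\rho K+1,\dots,6\rho K+6$ are trivial for every $\rho$. The six positions after $P_{ij}-6K$ form cell $(i-1,j)$ if $i\ge2$ and are trivial otherwise. The next six positions form cell $(i,j-1)$ if $j\ge2$ and are trivial otherwise.

*Labels.* We identify the tuples in $[m]^4$ with $1,\dots,L:=m^4$ in lexicographic order. The tuples that start with $(u,w)$ then form an interval $I(u,w)$. A *label* of cell $(i,j)$ is a tuple $s=(u,w,u',w')$ with $(u,w)\in S_{ij}$, and its mark is $(u,w)$. We set

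$$I'(s)=\begin{cases}I(u',w),&i\ge2,\\ \{0\},&i=1,\end{cases}\qquad I''(s)=\begin{cases}I(u,w'),&j\ge2,\\ \{0\},&j=1,\end{cases}$$

and

$$\bigl(r_1(s),\dots,r_5(s)\bigr)=\bigl(-\max I'(s),\ \min I'(s)-s,\ s,\ \min I''(s)-s,\ s-\max I''(s)\bigr).$$

*Options and constraints.* Let $M=(2\Lambda+11)L$. For every label $s$, the $e$th position of the cell has the option $(\alpha^e(s),\beta^e(s))$ given by

$$\bigl(\alpha^1(s),\dots,\alpha^6(s)\bigr)=(s,-2s,2s,-2s,2s,-s),$$

$$\beta^1(s)=-Ms,\qquad\beta^{e+1}(s)=r_e(s)-\beta^e(s),\quad e\in[5].$$

Since $|r_e(s)|\le L$, we have $|\beta^e(s)-(-1)^eMs|\le5L$. Thus, $\alpha^e$ and $\beta^e$ are strictly monotone in $s$, in opposite directions. This proves (c).

The active indices are $P_{ij}+e$ for $i,j\in[q]$ and $e\in[5]$, as well as $6\rho K+1$ for $\rho=2,\dots,2q$. All right-hand sides are $0$.

*Every solution uses a single label per cell.* Let $s_1,\dots,s_6$ be the labels chosen in cell $(i,j)$. The first sum in (2) has absolute value at most $2L\Lambda$. Constraint $P_{ij}+e$ therefore implies

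$$(-1)^eM(s_e-s_{e+1})\le2L\Lambda+10L<M.$$

This yields $s_1\ge s_2\le s_3\ge s_4\le s_5\ge s_6$. The sum of the $\alpha$-values of the cell is

$$(s_1-s_2)+(s_3-s_2)+(s_3-s_4)+(s_5-s_4)+(s_5-s_6).$$

It is non-negative and vanishes only if all six labels agree. Constraint $6\rho K+1$ states that the total of these sums over the cells with $i+j=\rho$ is at most $0$. Hence, each cell uses a single label. Conversely, any choice with one label per cell satisfies the constraints $6\rho K+1$ with equality. This proves (b).

*Neighboring cells are consistent.* Consider a choice with one label per cell and let $A(t)=\sum_{l<t}\alpha_l$. On the six positions of a cell with label $s$, the function $A$ takes the values $0,s,-s,s,-s,s$. It vanishes on trivial positions.

Let $s,s',s''$ be the labels of cells $(i,j)$, $(i-1,j)$, and $(i,j-1)$, where a missing cell has label $0$. For $t=P_{ij}+1,\dots,P_{ij}+5$, the values of $A(t-\Lambda)$ are $-s',s',0,s'',-s''$. The left-hand side of constraint $t=P_{ij}+e$ is $A(t)-A(t-\Lambda)+r_e(s)$. The five constraints of the cell thus read

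$$s'\le\max I'(s),\quad \min I'(s)\le s',\quad0\le0,\quad\min I''(s)\le s'',\quad s''\le\max I''(s).$$

They hold if and only if $s'\in I'(s)$ and $s''\in I''(s)$.

In a solution, the second entry of the mark therefore depends only on $j$ and the first entry only on $i$. The marks thus form a tiling. Conversely, a tiling gives a solution by assigning the label $(u_i,w_j,u_{i-1},w_{j-1})$ to cell $(i,j)$, where $u_0=w_0=1$. This proves (a). □

**Theorem 1.** *Fix $\Gamma\ge2$ and a rational $\varepsilon\in(0,1]$. Consider Problem (1) with unit costs, polynomially bounded profits, and $\Delta_i\le\varepsilon d_i$ for all $i$. This problem is NP-hard, and it is W[1]-hard with respect to $p$. Under the ETH, it can be solved neither in time $2^{o(\sqrt n)}$ nor in time $g(p)\,n^{o(p)}$ for any computable function $g$.*

*Proof.* We apply Lemma 3, stretching, and Lemma 2. The resulting instance has $n=O(q^2m^4)$ items and $p=(\Gamma-1)(6q+2)+\Gamma$. Its optimal value is at most $T$ if and only if a tiling exists. Each cell has at least $m^2$ labels, so $n\ge q^2m^2$ and the profits are polynomially bounded in $n$.

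We use the standard encodings with $S_{ii}=\{(c,c):c\in[m]\}$. For Clique, we let $S_{ij}$, $i\ne j$, be the set of ordered pairs of adjacent vertices. This gives NP-hardness, W[1]-hardness, and the bound in terms of $p$. For 3-Coloring on the vertex set $[q]$, we take $m=3$. For $i\ne j$, the set $S_{ij}$ consists of the pairs of distinct colors if $ij$ is an edge and of all pairs otherwise. Then $n=O(q^2)$, which gives the remaining bound. □

Beck, Ljubić, and Schmidt (2023) also consider uncertain weights. In that model, a set $Y$ fits into the knapsack if $w(Y)+\max_{S\subseteq Y,|S|\le\Gamma}\Delta w(S)\le C$.

**Corollary 1.** *For every fixed $\Gamma\ge2$, knapsack interdiction with Γ-robust weights is strongly NP-hard even if all profits and all interdiction costs are equal to $1$. Under the ETH, this case cannot be solved in time $2^{o(\sqrt n)}$.*

### 2.3. The Size of Ideal Formulations

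Let $x\in\{0,1\}^n$ indicate the interdicted items. The strongest possible family of valid cuts for the value-function reformulation describes

$$\mathcal P=\operatorname{conv}\Bigl\{(x,\eta)\in\{0,1\}^n\times\mathbb R:\ \sum_{i=1}^nx_i\le B,\ \eta\ge\Phi(\{i:x_i=0\})\Bigr\}.$$

For $\Gamma=0$, this polyhedron has an extended formulation of size $O(n^2)$. Indeed, scan the items by non-increasing profit and record how many have been kept. The leader's decisions become paths in an acyclic network with $O(n^2)$ arcs, and both $x$ and $\Phi$ are linear in the arc variables.

**Theorem 2.** *For every fixed $\Gamma\ge2$, there are arbitrarily large instances with unit costs and polynomially bounded profits for which every linear extended formulation of $\mathcal P$ has $2^{\Omega(\sqrt n)}$ inequalities. In these instances, no item dominates another one.*

*Proof.* We use the above construction with $m=2$, $S_{ii}=\{(1,1),(2,2)\}$, and $S_{ij}=[2]^2$ for $i\ne j$. Then $n=\Theta(q^2)$. Lemmas 2(c) and 3(c) exclude dominance. By Lemmas 2(a) and 3(b), the inequality $\eta\ge T$ defines a face of $\mathcal P$ whose vertices correspond to the solutions of the window system.

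Let $X_{ij}$ be the sum of $1-x_k$ over the items $k$ at the first position of cell $(i,j)$ that have mark $(2,2)$. By Lemma 3(a), this affine map sends the face onto the correlation polytope $\operatorname{conv}\{zz^\top:z\in\{0,1\}^q\}$. Every linear extended formulation of that polytope has at least $1.5^q$ inequalities (Kaibel and Weltge 2015, sharpening Fiorini et al. 2015). Passing to a face or to an affine image does not increase the number of inequalities needed. □

## 3. Exact Algorithms

In this section, the items are ordered such that $\Delta_1\le\dots\le\Delta_n$. We may assume $B<n$. By Lemma 1, the leader keeps exactly $r:=n-B$ items, and we may replace $p$ with $\min\{p,r\}$. Since the other cases are solved by sorting, we assume $1\le\Gamma<p\le r$. By bisection, it suffices to decide, for a given $T\in\{0,\dots,nU\}$, whether some set $R$ of $r$ items has $\Phi(R)\le T$, and to find one if so.

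### 3.1. A Single Deviation

Let $\operatorname{top}_p(R)$ be the sum of the $\min\{p,|R|\}$ largest nominal profits in $R$.

**Lemma 4.** *Let $\Gamma=1$ and $T\ge0$. Then $\Phi(R)\le T$ holds if and only if $\operatorname{top}_p(R\cap[j])\le T+\Delta_j$ for all $j\in[n]$.*

Without the restriction to $p$ items, these are the deadline constraints of single-machine scheduling. The rule of Moore (1968) for minimizing the number of late jobs carries over.

**Proposition 1.** *For $\Gamma=1$ and unit costs, Problem (1) can be solved in polynomial time.*

### 3.2. A Subexponential Algorithm Based on Dominance

Consider a set $R$ of $r$ items and $j\in\{0,\dots,n\}$. Let $F_j$ consist of the $\Lambda$ items of $R\cap[j]$ with largest nominal profit. Let $G_j$ consist of the $\Gamma$ items of $R\setminus[j]$ with largest worst-case profit. We take all items if there are too few and break ties by index. Then

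$$\Phi(R)=\max\{d(F_j)+a(G_j):\ |F_j|=\Lambda,\ |G_j|=\Gamma\}.\tag{4}$$

Indeed, by Lemma 1(b), each term equals $f(F_j\cup G_j)$. Moreover, the $j$th term bounds $f(Y)$ for every $p$-set $Y\subseteq R$ whose $\Lambda$th item is $j$.

Storing $F_j$ is too expensive if $p$ is large. We show that, under dominance, $d(F_j)$ can be recovered from a few numbers recorded at $j$ and at one earlier index. We call $R$ *closed* if $i\in R$, $j>i$, and $d_j<d_i$ imply $j\in R$. The next lemma uses the dominance argument of Beck, Ljubić, and Schmidt (2023, Theorem 3).

**Lemma 5.** *There is an optimal set of $r$ items that is closed.*

The *state* of $R$ at index $j$ is $z_j=(j,k_j,\sigma_j,h_j,G_j)$, where

$$k_j=|R\cap[j]|,\qquad\sigma_j=d(R\cap[j]),\qquad h_j=\max\bigl(\{0\}\cup\{d_i:i\in R\cap[j]\}\bigr).$$

For $0\le\ell<j$ and $\lambda\ge h_\ell$, we set

$$\Psi(z_\ell,z_j,\lambda)=\Lambda\lambda+\sigma_j-\sigma_\ell-\lambda(k_j-k_\ell)+\sum_{i=\ell+1}^j(\lambda-d_i)^+,$$

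where $(\cdot)^+$ denotes the positive part. The last sum runs over all items, so $\Psi$ depends on $R$ only through the two states.

**Lemma 6.**

(a) *If $k_j\ge\Lambda$, then $d(F_j)\le\Psi(z_\ell,z_j,\lambda)$ holds for all $\ell<j$ and $\lambda\ge h_\ell$.*

(b) *Let $\ell(j)=\min F_j-1$ if $k_j\ge\Lambda$ and $\ell(j)=0$ otherwise. Then $\ell(\cdot)$ is non-decreasing and $\ell(j)\le\max\{0,j-\Lambda\}$.*

(c) *If $R$ is closed and $k_j\ge\Lambda$, then $\ell=\ell(j)$ and $\lambda=\min_{i\in F_j}d_i$ satisfy $\lambda\ge h_\ell$ and give equality in (a).*

*Proof.* For $\lambda\ge h_\ell$, we have

$$\begin{aligned}d(F_j)&\le\Lambda\lambda+\sum_{i\in R\cap[j]}(d_i-\lambda)^+\\&=\Lambda\lambda+\sum_{i\in R,\ \ell<i\le j}\bigl(d_i-\lambda+(\lambda-d_i)^+\bigr)\ \le\ \Psi(z_\ell,z_j,\lambda).\end{aligned}$$

This proves (a). Part (b) follows from $F_j\subseteq F_{j-1}\cup\{j\}$ and from the fact that $F_j\subseteq[j]$ has $\Lambda$ elements if $k_j\ge\Lambda$.

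In (c), no item of $R\cap[\ell]$ belongs to $F_j$, so that $\lambda\ge h_\ell$. The first inequality above is tight because $\lambda$ is the $\Lambda$th largest profit in $R\cap[j]$. Furthermore, we have $\ell+1\in R$ and $d_{\ell+1}\ge\lambda$. Since $R$ is closed, every $i>\ell$ with $d_i<\lambda$ belongs to $R$. Thus, the second inequality is tight as well. □

Let $\mathcal Z$ be the set of all tuples $(j,k,\sigma,h,G)$ with $j,k\in\{0,\dots,n\}$, $\sigma\in\{0,\dots,nU\}$, $h\in\{0,d_1,\dots,d_n\}$, and $G\subseteq[n]\setminus[j]$ with $|G|\le\Gamma$. We have $|\mathcal Z|\le U n^{O(\Gamma)}$. States $(0,0,0,0,G)$ are *initial* and states $(n,r,\sigma,h,\emptyset)$ are *final*.

A state $(j,k',\sigma',h',G')$ is a *successor* of $(j-1,k,\sigma,h,G)$ in the following two cases.

- Item $j$ is interdicted: $(k',\sigma',h',G')=(k,\sigma,h,G)$.
- Item $j$ is kept: $k'=k+1$, $\sigma'=\sigma+d_j$, $h'=\max\{h,d_j\}$, and $G$ consists of the best $\Gamma$ items of $G'\cup\{j\}$, selected as in the definition of $G_j$.

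A sequence of successors from an initial to a final state determines a set $R$ of $r$ kept items. It is the state sequence of $R$, by forward induction for $k,\sigma,h$ and backward induction for $G$.

We say that a state $z_\ell$ *certifies* a state $z_j$ with $j>\ell$ if $k_j<\Lambda$, or $|G_j|<\Gamma$, or

$$\Psi(z_\ell,z_j,\lambda)+a(G_j)\le T\quad\text{for some }\lambda\in\{d_1,\dots,d_n\}\text{ with }\lambda\ge h_\ell.$$

Algorithm 1 splits the state sequence into segments and builds all of them simultaneously. Each segment obtains its certificates from the preceding one. This is analogous to traversing a grid by columns instead of by rows.

**Algorithm 1.** Deciding whether the optimal value is at most $T$.

1. Enumerate all $\kappa\in\{1,\dots,\lceil n/\Lambda\rceil\}$ and all states $\omega_0,\dots,\omega_\kappa$ with strictly increasing indices such that $\omega_0$ is initial and $\omega_\kappa$ is final.
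2. For each choice, form a directed graph on the tuples $(\zeta_1,\dots,\zeta_\kappa)\in\mathcal Z^\kappa$, and write $\zeta_0=\omega_0$. An arc replaces one entry $\zeta_t$ with a successor that is certified by $\zeta_{t-1}$.
3. Accept if, for some choice, there is a path from $(\omega_0,\dots,\omega_{\kappa-1})$ to $(\omega_1,\dots,\omega_\kappa)$.

**Theorem 3.** *For unit costs and every $\Gamma\ge1$, Problem (1) can be solved in time $n^{O(p)}(\log U)^{O(1)}$ and also in time $(nU)^{O(\sqrt{\Gamma n})}$. In particular, time $2^{O(\sqrt n\log n)}$ suffices for fixed $\Gamma$ and polynomially bounded profits.*

*Proof.* For the first bound, we use the tuples $(j,k_j,F_j,G_j)$ as states. Successors are defined as above, where $F_j$ consists of the best $\Lambda$ items of $F_{j-1}\cup\{j\}$ if item $j$ is kept and equals $F_{j-1}$ otherwise. We delete all states with $|F_j|=\Lambda$, $|G_j|=\Gamma$, and $d(F_j)+a(G_j)>T$. By (4), it remains to find a path from a state $(0,0,\emptyset,G)$ to a state $(n,r,F,\emptyset)$ in a graph with $n^{O(p)}$ nodes.

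Next, we show that Algorithm 1 is correct. Suppose that it accepts. Along the path, entry $t$ moves from $\omega_{t-1}$ to $\omega_t$. Concatenating these trajectories gives the state sequence of a set $R$ with $r$ items. Every non-initial state in this sequence is certified by an earlier one. Lemma 6(a) and (4) yield $\Phi(R)\le T$.

Conversely, suppose that the optimal value is at most $T$. Let $z_0,\dots,z_n$ be the states of a closed optimal set, which exists by Lemma 5. By Lemma 6(c) and (4), the state $z_{\ell(j)}$ certifies $z_j$ for every $j\ge1$. Applying $\ell$ repeatedly to $n$ gives indices

$$0=j_0<j_1<\dots<j_\kappa=n\quad\text{with}\quad\ell(j_t)=j_{t-1}.$$

Lemma 6(b) implies $\kappa\le\lceil n/\Lambda\rceil$. We choose $\omega_t=z_{j_t}$ and schedule the moves by induction on $t$.

For $j\le j_1$, we have $\ell(j)=0$, so all moves of entry $1$ are certified by $\zeta_0$. Now let $t\ge2$ and suppose that the moves of entries $1,\dots,t-1$ have been scheduled. For $j_{t-1}<j\le j_t$, monotonicity gives $j_{t-2}\le\ell(j)\le j_{t-1}$. Entry $t-1$ visits all of these indices in increasing order. We insert the move of entry $t$ to $z_j$ at a moment when entry $t-1$ equals $z_{\ell(j)}$. Since $\ell$ is non-decreasing, the new moves can be placed in increasing order of $j$. They do not affect the moves of lower entries. Hence, the algorithm accepts.

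Algorithm 1 takes time $|\mathcal Z|^{O(\lceil n/\Lambda\rceil)}$. If $\Lambda>\sqrt{\Gamma n}$, this is at most

$$\bigl(Un^{O(\Gamma)}\bigr)^{O(\sqrt{n/\Gamma})}\le(nU)^{O(\sqrt{\Gamma n})}.$$

Otherwise, $p=\Lambda+\Gamma\le2\sqrt{\Gamma n}$ holds and we use the first algorithm. □

## 4. Limits of the Subexponential Bound

The bound $2^{O(\sqrt n\log n)}$ uses small profits to limit the number of states and unit costs to obtain a closed optimal set. We now show that, under the ETH, neither assumption can be dropped.

### 4.1. Large Profits

**Theorem 4.** *Fix $\Gamma\ge2$. Under the ETH, Problem (1) with unit costs and profits encoded in binary cannot be solved in time $2^{o(n)}$ times a polynomial in the input size.*

*Proof.* Consider a Subset Sum instance with positive integers $s_1,\dots,s_k$ of total $S$ and a target $b\in[0,S]$. Let $M=S+1$, $M'=3kM+1$, and $\Lambda=2k+1$. We construct a $(\Lambda,2)$-window system. For $l\in[k]$, the positions $2l-1$, $2l$, and $2l+\Lambda$ have the options

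$$\bigl(s_l(1-z_l)-Mz_l,\ 2M'z_l\bigr),\qquad(Mz_l',\,-2M'z_l'),\qquad(s_lz_l'',\,-Mz_l''),$$

respectively, where $z_l,z'_l,z''_l\in\{0,1\}$. We impose four types of constraints.

1. For $t=2l-1$, let $b_t=M'$. The first sum in (2) has absolute value less than $M'$, so these constraints are equivalent to $z\le z'$.
2. For $t=2k+1$, let $b_t=b$. Given $z\le z'$, this constraint is equivalent to $z=z'$ and $\sum_ls_l(1-z_l)\le b$.
3. For $t=2l+\Lambda$, let $b_t=S$. Given $z=z'$, the left-hand side is $M(z_l-z''_l)$ plus a number in $[0,S]$. These constraints are thus equivalent to $z\le z''$.
4. For $t=4k+2$, let $b_t=S-b$. This constraint reads $\sum_ls_lz_l''\le S-b$.

A solution therefore exists if and only if $\sum_ls_l(1-z_l)=b$ holds for some $z\in\{0,1\}^k$. Stretching and Lemma 2 give an equivalent instance with $O(k)$ items in polynomial time. □

### 4.2. Non-Uniform Interdiction Costs

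For $\Gamma=0$, the value $\Phi(R)$ is the minimum of $p\lambda+\sum_{i\in R}(d_i-\lambda)^+$ over $\lambda\in\{0,d_1,\dots,d_n\}$. As in Bertsimas and Sim (2003), Problem (1) thus reduces to $n+1$ knapsack problems. It is therefore polynomially solvable for polynomially bounded costs.

A single deviation changes this. In the following proof, a bound on the total cost forces capacity constraints to be tight. This idea is familiar from hardness proofs for unsplittable flow on a path; see Bonsma et al. (2014).

**Theorem 5.** *Fix $\Gamma\ge1$. Problem (1) with polynomially bounded interdiction costs and profits is NP-hard. Under the ETH, it cannot be solved in time $2^{o(n)}$.*

*Proof.* Consider an Exact Cover instance with $\nu$ elements and non-empty sets of total size $\mu$, in which every element belongs to some set. We form a bipartite graph with the sets on the left and with the elements and a sink on the right. A set $F$ has an edge of weight $1$ to each of its elements and an edge of weight $|F|$ to the sink. The *demand* is $|F|$ for a set $F$, $1$ for an element, and $\mu-\nu$ for the sink.

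An edge set $Z$ is *exact* if its weight at each vertex equals the demand. At a set vertex, it then contains either the sink edge alone or all other edges. Hence, exact edge sets correspond to exact covers. The graph has $m\le2\mu$ edges with weights $w_e$ of total $W=2\mu$.

Number the edges by $1,\dots,m$ such that those at each left vertex are consecutive. Let $\pi$ be a second numbering with this property for the right vertices. For $j\in[m]$, we set

$$E_j=[j],\qquad E_{m+j}=\{e:\pi(e)\ge j\}.$$

Let $J$ contain the last edge number of each left vertex, as well as $m$ plus the first $\pi$-number of each right vertex. For $j\in J$, the set $E_j$ consists of all edges at certain vertices of the respective side. We let $b_j$ be their total demand. For $j\notin J$, we set $b_j=W$.

By taking differences, $Z$ is exact if and only if $w(Z\cap E_j)=b_j$ for all $j\in J$. With $\chi_e=|\{j\in J:e\in E_j\}|$ and $b^*=\sum_{j\in J}b_j$, this is equivalent to

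$$w(Z\cap E_j)\le b_j\ \text{ for all }j\in[2m]\qquad\text{and}\qquad\sum_{e\in Z}\chi_ew_e\ge b^*.\tag{5}$$

First, let $\Gamma=1$. We define $M=(m^2+1)(W+1)$, $\delta_e=M+(W+1)\pi(e)$, $\theta_0=0$, and

$$\theta_j=\delta(E_j)+2M(j-m)^++b_j,\qquad j\in[2m].$$

Since $W<\delta_e<2M-W$, the sequence $\theta$ is increasing. Let $D=\theta_{2m}$, $C=2mW+1$, $p=m+1$, and $T=pD$. The items are grouped into stages, and those of stage $j$ have deviation $\theta_j$.

- Stage $0$ has $p$ protected items of profit $D$.
- Stage $e\in[m]$ has two items $(e,z)$, $z\in\{0,1\}$, with profit $D+\delta_e+zw_e$ and cost $C(m+1-e)+z\chi_ew_e$.
- Each of the stages $m+1,\dots,2m$ has one protected item of profit $D+2M$.

We choose $B$ such that the leader has to keep unprotected items of total cost at least $Cm(m+1)/2+b^*$. This budget is positive because $b^*<C$. Protected items have cost $B+1$. By Lemma 4, $\Phi(R)\le T$ holds if and only if, for all $j$, the $p$ largest kept profits in stages $0,\dots,j$ sum to at most $T+\theta_j$.

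Suppose that $R$ is feasible with $\Phi(R)\le T$. For $j\in[m]$, let $n_j$ be the number of kept items in stages $1,\dots,j$. We have $n_j\le j$. Otherwise, the $p$ largest profits would sum to at least $T+(j+1)M>T+\theta_j$. With $Z=\{e:(e,1)\in R\}$, the cost of the kept unprotected items is

$$C\sum_{j=1}^mn_j+\sum_{e\in Z}\chi_ew_e.$$

The second sum is less than $C$. The budget constraint therefore forces $n_j=j$ for all $j\in[m]$, so $R$ contains exactly one item from each of these stages.

For any set $R$ of this form, the $p$ largest profits in stages $0,\dots,j$ sum to

$$T+\delta(E_j)+2M(j-m)^++w(Z\cap E_j),\qquad j\in[2m].$$

Thus, $\Phi(R)\le T$ and the budget constraint together are equivalent to (5).

For $\Gamma\ge2$, we add $\Gamma-1$ protected items with profit $2D+2M$ and deviation $D$, and we increase $p$ by $\Gamma-1$. The new items dominate all others, so some optimal response of full size contains them. They also have the largest deviations. Hence, $\Phi$ equals its previous value plus $(\Gamma-1)(D+2M)$.

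In all cases, $n=\Theta(\mu)$ holds and all numbers are polynomially bounded. □

## 5. Conclusion

A follower who hedges against two deviations turns an interdiction problem that is solved by sorting into a strongly NP-hard one. For unit weights, unit costs, polynomially bounded profits, and fixed $\Gamma\ge2$, dominance reduces the exponent of the running time to about $\sqrt n$. Under the ETH, this is nearly optimal, and the reduction is lost for general costs or large profits. All of these are worst-case statements. They are consistent with the good performance of branch-and-cut methods on benchmark instances.

Three questions remain open.

1. Can the factor $\log n$ between the exponents in Theorems 1 and 3 be removed?
2. Our lower bounds concern fixed $\Gamma$. Is the exponent $\sqrt{\Gamma n}$ nearly optimal if $\Gamma$ grows with $n$?
3. Theorem 5 uses many different interdiction costs. Is there a subexponential algorithm if their number is bounded?

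## Appendix A. Omitted Proofs

*Proof of Lemma 1.* We have

$$f(Y)=\min_{S\subseteq Y,\ |S|\le\Gamma}\bigl(a(S)+d(Y\setminus S)\bigr).$$

Replacing an item with a dominating one does not decrease any term. If item $j$ is added, the term for $S$ is at least the previous term for $S\setminus\{j\}$ because $a_j,d_j\ge0$. This proves (a). Part (b) holds since the minimum is attained by $\Gamma$ items of largest deviation. □

*Proof of Corollary 1.* Take an instance and the threshold $T$ from the proof of Theorem 1. Keep the budget $B$ and set $w_i=U+1-d_i$, $\Delta w_i=\Delta_i$, and $C=p(U+1)-T-1$. A set $Y$ of $p$ items has robust weight $p(U+1)-f(Y)$. It thus fits if and only if $f(Y)>T$. Subsets of fitting sets fit as well, and every feasible $R$ has at least $p$ items. Hence, the follower can pack at most $p-1$ items of $R$ if and only if $\Phi(R)\le T$. □

*Proof of Lemma 4.* If $Y\subseteq R$ has at most $p$ items and largest index $j$, then

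$$f(Y)=d(Y)-\Delta_j\le\operatorname{top}_p(R\cap[j])-\Delta_j.$$

Together with $f(\emptyset)=0\le T$, this proves sufficiency. Conversely, a set $Y$ that attains $\operatorname{top}_p(R\cap[j])$ satisfies $f(Y)\ge d(Y)-\Delta_j$. □

*Proof of Proposition 1.* We call a set *admissible* if it satisfies the inequalities of Lemma 4. Subsets of admissible sets are admissible, so it suffices to find an admissible set of maximum size.

Start with $R^0=\emptyset$. For $j=1,\dots,n$, let $Q=R^{j-1}\cup\{j\}$. If $\operatorname{top}_p(Q)\le T+\Delta_j$, set $R^j=Q$. Otherwise, obtain $R^j$ from $Q$ by removing an item of largest nominal profit.

Each $R^j$ is admissible by induction. The inequalities with index less than $j$ hold because $R^j\cap[j-1]\subseteq R^{j-1}$. If an item is removed, then $\operatorname{top}_p(R^j)\le\operatorname{top}_p(R^{j-1})\le T+\Delta_j$. Thus, inequality $j$ holds in both cases. The later ones follow from the ordering of the deviations.

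Let $N_\lambda(R)=|\{i\in R:d_i\le\lambda\}|$. We show by induction that $N_\lambda(R^j)\ge N_\lambda(R)$ holds for all $\lambda$ and all admissible $R\subseteq[j]$. The induction hypothesis for $R\setminus\{j\}$ gives $N_\lambda(Q)\ge N_\lambda(R)$ for all $\lambda$. This suffices if no item is removed.

If an item of profit $\lambda^*$ is removed, the counts for $\lambda<\lambda^*$ do not change. For $\lambda\ge\lambda^*$, it suffices to show $|R|<|Q|$. Otherwise, $|R|=|Q|$ holds, and the $i$th smallest profit in $Q$ is at most the $i$th smallest profit in $R$ for every $i$. This implies $\operatorname{top}_p(Q)\le\operatorname{top}_p(R)\le T+\Delta_j$, which contradicts the removal. Taking $j=n$ and $\lambda=U$ shows that $R^n$ has maximum size. □

*Proof of Lemma 5.* Among the optimal sets of $r$ items, choose $R$ with minimum $d(R)$. Suppose that $i\in R$, $j\notin R$, $j>i$, and $d_j<d_i$. Since $\Delta_j\ge\Delta_i$, item $i$ dominates item $j$. By Lemma 1(a), replacing $i$ with $j$ does not increase $\Phi$. It decreases $d(R)$, which contradicts the choice of $R$. □
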